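# Universal orders for relaxed hybrid steepest-descent methods

Claude

*Autonomous unpublished manuscript*

## Abstract

When the relaxed hybrid steepest-descent method visits $N\ge2$ nonexpansive mappings cyclically, its convergence theory assumes that their composition has no fixed points besides the common ones. We ask whether another order of visits, fixed in advance, makes this assumption unnecessary. For general nonexpansive mappings, no order does. We therefore consider fold-free mappings, which include attracting mappings and nonexpansive mappings that are Gâteaux differentiable at a common fixed point. An order is called universal if it gives strong convergence for every fold-free family with a common fixed point, under the usual slow-variation conditions and a convergent ratio of the two step sizes. We prove that an order is universal if and only if it works for orthogonal operators, and if and only if a dimension-free defect of its recurring blocks tends to zero. No periodic order is universal. Using expander graphs, we construct a universal order that differs from the cyclic one only by sparse insertions. It gives a polynomial rate for power step sizes, under smoothness and multiplier conditions at the solution. Applications are given to triple-hierarchical optimization, with a data-dependent step ratio, and to constrained pseudoinverses of consistent systems.

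**AMS Subject Classifications:** 47H09; 49J40; 65K05; 47A35.

**Keywords:** relaxed hybrid steepest-descent method, variational inequality, nonexpansive mapping, control sequence, mean ergodic theorem, expander graph, strong convergence

## 1 Introduction

Let $H$ be a real Hilbert space. For a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$, write
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Throughout, $N\ge2$ and the data satisfy the following assumptions:

- (i) $T_1,\dots,T_N:H\to H$ are nonexpansive and $F:=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$;
- (ii) $A_1:H\to H$ is $\alpha$-inverse strongly monotone;
- (iii) $A_2:H\to H$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, and $\mu\in(0,2\beta/L^2)$.

An *order* is a sequence $w=(w_n)_{n\ge0}$ in $\Sigma=\{1,\dots,N\}$. It determines the iteration
$$y_n=T_{w_n}(x_n-\lambda_nA_1x_n),\qquad x_{n+1}=y_n-\mu\alpha_nA_2y_n.\tag{1.1}$$

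For the cyclic order and $A_1=0$, this is the method of Yamada [1], studied further by Xu and Kim [2]. It contains Bauschke's cyclic version [3] of Halpern's iteration. The cyclic theorems in these papers assume
$$F=\mathrm{Fix}(T_N\cdots T_1)=\mathrm{Fix}(T_1T_N\cdots T_2)=\dots=\mathrm{Fix}(T_{N-1}\cdots T_1T_N),\tag{1.2}$$
where we write the compositions that the cyclic order produces.

In 2012, extending work of Iiduka [4], Zeng, Wong and Yao [5] applied the cyclic form of (1.1) to the following triple-hierarchical problem.

**Problem I.** Assuming $\mathrm{VI}(F,A_1)\ne\emptyset$, find the unique $x^*\in\mathrm{VI}(\mathrm{VI}(F,A_1),A_2)$.

Their Theorem 3.2 asserts that $x_n\to x^*$ under (1.2) and step conditions that include $\lambda_n\le\alpha_n$, provided $\|x_n-y_n\|=o(\lambda_n)$.

Assumption (1.2) holds for attracting mappings, but it can fail for three reflections of the plane. Suzuki [6] showed that its first equality implies the others, and it remains a hypothesis in the quantitative theory [7]. It can be avoided by replacing the $T_i$ with averaged mappings, and noncyclic schemes are available for firmly nonexpansive mappings; see, e.g., [8]. We keep both the mappings and the iteration unchanged.

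**Question.** Can the order alone, chosen independently of the data, make (1.2) unnecessary? If so, which orders do this?

We use the following conditions. The first two are those of [5] for a single mapping.

- (C1) $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\alpha_n/\alpha_{n+1}\to1$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (C3) $\lambda_n\in[0,2\alpha]$ and $\lambda_n/\alpha_n\to\gamma\in[0,\infty)$.

The natural limit is then the unique element $p_\gamma$ of $\mathrm{VI}(F,\gamma A_1+\mu A_2)$. We do not assume $\|x_n-y_n\|=o(\lambda_n)$, for the reason given in Remark 3.4.

Some restriction on the mappings is needed, because one nonsmooth family defeats every order (Remark 3.1). For the fold-free families of Definition 2.1, Theorem 3.1 characterizes the orders that always give $x_n\to p_\gamma$. No eventually periodic order is among them (Remark 3.2). Theorem 3.2 constructs one by inserting single extra evaluations between cyclic sweeps. In particular, one fixed order works for all differentiable nonexpansive mappings with a common fixed point. To our knowledge, neither the characterization nor the existence of such an order was known. Fold-freeness and (1.2) are different hypotheses, so our results complement the cyclic theorems.

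Section 2 collects the tools. Section 3 proves the two theorems, a rate of convergence under additional hypotheses, and a consequence for Problem I. Section 4 treats constrained pseudoinverses.

## 2 Preliminaries

**Proposition 2.1.**

(i) (see [1, 5]) The mapping $I-\lambda A_1$ is nonexpansive for $\lambda\in[0,2\alpha]$. For $t\in[0,1]$, the mapping $I-t\mu A_2$ is $(1-\tau t)$-Lipschitz, where $\tau=1-\sqrt{1-\mu(2\beta-\mu L^2)}\in(0,1]$.

(ii) (Browder [9]) Let $T$ be a nonexpansive self-mapping of a Hilbert space with $\mathrm{Fix}(T)\ne\emptyset$. The solution of $y_t=tu+(1-t)Ty_t$ converges strongly to $P_{\mathrm{Fix}(T)}u$ as $t\downarrow0$.

**Proposition 2.2** (Marcus, Spielman and Srivastava [10]). For $d\ge3$ and $m\ge d$, there is a $d$-regular bipartite multigraph with $m$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$.

If $d\ge16$, this bound is at most $d/2$. Let $f,g$ be Hilbert-space-valued functions on the two sides, and let $(a,b)$ be a uniformly random edge. Expanding the square gives
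$$\mathbb E\|f(a)-g(b)\|^2\ge\tfrac12(\mathrm{Var}f+\mathrm{Var}\,g)+\|\mathbb Ef-\mathbb Eg\|^2.\tag{2.1}$$

**Lemma 2.1.** Let $a_k,\delta_k\ge0$ and $s_k\in(0,1]$ satisfy $a_{k+1}\le(1-s_k)a_k+s_kt_k+\delta_k$. If $\sum s_k=\infty$, $\sum\delta_k<\infty$ and $\limsup t_k\le t$ with $t\ge0$, then $\limsup a_k\le t$.

This is Xu's lemma [11] applied to $(a_k-t)_+$.

**Definition 2.1.** For a nonexpansive mapping $T$ and $q\in\mathrm{Fix}(T)$, put
$$E_q(T)=\{x:\|Tx-q\|=\|x-q\|\}.$$
We call $T$ *fold-free at $q$* if $\|Tx-Ty\|=\|x-y\|$ for all $x,y\in E_q(T)$. The family $(T_i)$ is *fold-free* if each $T_i$ is fold-free at some $q_i\in F$.

Recall that $T$ is *attracting* if $E_q(T)=\mathrm{Fix}(T)$ for every $q\in\mathrm{Fix}(T)$. Attracting mappings, including projections, are therefore fold-free.

**Lemma 2.2.** A nonexpansive mapping $T$ that is Gâteaux differentiable at a fixed point $q$ is fold-free at $q$.

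**Proof.** Translate so that $q=0$. Apply the identity
$$\|a-tb\|^2=(1-t)\|a\|^2+t\|a-b\|^2-t(1-t)\|b\|^2$$
to $a=T(tz)$ and $b=Tz$, where $0<t\le1$. Nonexpansivity gives
$$\|t^{-1}T(tz)-Tz\|^2\le t^{-1}\big(\|z\|^2-\|Tz\|^2\big).\tag{2.2}$$
Let $D$ be the derivative at $0$, so that $\|D\|\le1$. For $z\in E_0(T)$, (2.2) gives $Tz=Dz$, and hence $\|Dz\|=\|z\|$. Thus $E_0(T)$ lies in the subspace $\ker(I-D^*D)$, on which $D$ is isometric. ∎

Let $U=(U_i)_{i\in\Sigma}$ be orthogonal operators on a real Hilbert space. For a word $v=v_1\cdots v_\ell$ of length $|v|=\ell$, set
$$U_v=U_{v_\ell}\cdots U_{v_1},\qquad M_v=M_v(U)=\frac1\ell\sum_{j=0}^{\ell-1}U_{v_1\cdots v_j},$$
where the empty product is $I$.

**Definition 2.2.** The *defect* of $v$ is
$$\eta(v)=\sup_U\max_{i\in\Sigma}\|(I-U_i)M_v(U)\|\in[0,2],$$
the supremum being taken over all Hilbert spaces and all orthogonal families. For an order $w$, let $W_\ell$ be the set of words of length $\ell$ that occur infinitely often in $w$ as blocks of consecutive letters. Put $\eta_\ell(w)=\max_{v\in W_\ell}\eta(v)$.

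Every sufficiently late block of length $\ell$ belongs to $W_\ell$. Also,
$$|vv'|M_{vv'}=|v|M_v+|v'|M_{v'}U_v,\qquad |vv'|\eta(vv')\le|v|\eta(v)+|v'|\eta(v').\tag{2.3}$$

**Lemma 2.3.** If $D_1,\dots,D_N$ are linear operators on $H$ of norm at most one, then $\|(I-D_i)M_v(D)\|\le\eta(v)$.

**Proof.** On $H\oplus H\oplus\cdots$, define the isometries
$$V_i(h_0,h_1,\dots)=(D_ih_0,(I-D_i^*D_i)^{1/2}h_0,h_1,\dots).$$
They act as $D_i$ on the first coordinate. Each $V_i$ is the restriction to the first summand of the orthogonal operator $\begin{pmatrix}V_i&I-V_iV_i^*\\0&V_i^*\end{pmatrix}$. The claim now follows from the definition of $\eta$. ∎

## 3 Relaxed hybrid steepest-descent algorithms with a universal order

**Algorithm 3.1.**

**Step 0.** Fix an order $w$, step sequences $\{\alpha_n\}$ and $\{\lambda_n\}$, and $x_0\in H$. Set $n=0$.

**Step 1.** Compute $y_n$ and $x_{n+1}$ by (1.1). Increase $n$ by one and repeat.

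**Theorem 3.1.** For an order $w$, the following are equivalent.

- (a) $\eta_\ell(w)\to0$ as $\ell\to\infty$.
- (b) For all data (i)–(iii) with $(T_i)$ fold-free, all steps satisfying (C1)–(C3), and all $x_0$, Algorithm 3.1 converges strongly to $p_\gamma$.
- (c) For all orthogonal operators $U_i$ on a separable Hilbert space, all $u,x_0$, and all nonincreasing steps satisfying (C1), the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)U_{w_n}x_n$ converges strongly to the projection of $u$ onto $\bigcap_i\mathrm{Fix}(U_i)$.

We call such an order *universal*.

The proof needs two lemmas. Let $\Omega=\Sigma^{\mathbb Z}$, with shift $(\sigma\omega)_j=\omega_{j+1}$. Given a shift-invariant probability measure $\nu$, a *stationary orbit* of $(T_i)$ is a bounded, strongly measurable map $Y:\Omega\to H$ such that $Y(\sigma\omega)=T_{\omega_0}Y(\omega)$ almost surely.

**Lemma 3.1.** Assume (a), and let $(T_i)$ be fold-free. Let $\nu$ be shift-invariant, with $\omega_0\cdots\omega_{\ell-1}\in W_\ell$ almost surely for every $\ell$. Then every stationary orbit satisfies $\mathbb EY\in F$.

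**Proof.** We may assume $0\in F$. The proof has four steps.

**Step 1.** *The claim holds for orthogonal families.* If $Z$ is a stationary orbit of $U$, then $\mathbb EZ=\mathbb E[M_{\omega_0\cdots\omega_{\ell-1}}Z]$. Therefore $\|(I-U_i)\mathbb EZ\|\le\eta_\ell(w)\|Z\|_\infty\to0$.

**Step 2.** *Linearization.* Choose a separable closed subspace $H_0$ containing almost all values of $Y$. Let $\rho$ be the law of $Y$ and $B$ its support. Let $B_i\subset B$ be the possibly empty support of the measure $\nu(Y\in\cdot,\ \omega_0=i)$. Then $Y\in B_{\omega_0}$ almost surely, and $T_i(B_i)\subset H_0$.

For $q\in F$, we have $\|Y\circ\sigma-q\|\le\|Y-q\|$. The two sides have the same law, so they are equal almost surely. Hence $B_i\subset E_q(T_i)$. Taking $q=q_i$ and $q=0$ shows that $T_i$ preserves distances and norms on $B_i$, and thus inner products. It follows that $T_i|_{B_i}$ extends to an orthogonal operator $U_i$ on $H_0\oplus H_1$, where $H_1$ is separable and infinite-dimensional.

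For each $k$, the map $Y^{\otimes k}$ is a stationary orbit of $(U_i^{\otimes k})$. Step 1 yields
$$\mathbb E\langle U_iY,h\rangle^k=\mathbb E\langle Y,h\rangle^k\qquad\text{for all }h,k,i.$$
Since $Y$ is bounded, $U_iY$ and $Y$ have the same characteristic functional. Thus every $U_i$ preserves $\rho$.

**Step 3.** *$B_i=B$ for every $i$.* Suppose that $z\in B\setminus B_i$. Choose $r>0$ so that the open ball of radius $2r$ about $z$ misses $B_i$, and let $O$ be the open ball of radius $r$ about $z$. Define
$$\phi(y)=(r-\|y-\cdot\|)_+\in L^2(\rho),\qquad V_jf=f\circ U_j^{-1}.$$
The $V_j$ are orthogonal, and $V_j\phi(y)=\phi(U_jy)$. Let $J$ be multiplication by $-1$ on $O$ and by $1$ elsewhere. Then $J\phi(y)=\phi(y)$ for $y\in B_i$.

Consequently, $\phi(Y)$ is a stationary orbit of $(V_j)$, and it remains one when $V_i$ is replaced by $V_iJ$. By Step 1, the function $f=\mathbb E\phi(Y)$ satisfies $V_if=f=V_iJf$. Hence $f=0$ almost everywhere on $O$. However,
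$$f(x)=\int(r-\|y-x\|)_+\,\rho(dy)>0\qquad(x\in B),$$
and $\rho(O\cap B)>0$. This is a contradiction.

**Step 4.** *Conclusion.* We now have $T_i=U_i$ on $B$, so $T_iY$ has law $\rho$. For $m=\mathbb EY$,
$$\mathbb E\|Y-m\|^2+\|m-T_im\|^2=\mathbb E\|Y-T_im\|^2=\mathbb E\|T_iY-T_im\|^2\le\mathbb E\|Y-m\|^2.$$
Thus $T_im=m$. ∎

Fix $p\in F$, $R>0$, and $u\in H$ with $\langle u,q-p\rangle\le0$ for all $q\in F$. Define
$$\varepsilon_\ell=\sup\Big\{\frac1\ell\sum_{j=0}^{\ell-1}\langle u,z_j-p\rangle:\ v\in W_\ell,\ \|z_0-p\|\le R,\ z_j=T_{v_j}z_{j-1}\Big\}.\tag{3.1}$$
The choice $z_0=p$ shows that $\varepsilon_\ell\ge0$. The next proof adapts the comparison with Browder's curve used by Shioji and Takahashi [12].

**Lemma 3.2.** If (a) holds and $(T_i)$ is fold-free, then $\varepsilon_\ell\to0$.

**Proof.** Translate so that $p=0$. Suppose that there are words $v^k\in W_{\ell_k}$, with $\ell_k\to\infty$, and corresponding orbits whose averages in (3.1) are at least $\varepsilon>0$. Extend $v^k$ periodically to $\omega^k\in\Omega$, with its first letter at position $0$. Put
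$$\nu_k=\frac1{\ell_k}\sum_{j=1}^{\ell_k}\delta_{\sigma^j\omega^k}.$$
After passing to a subsequence, $\nu_k$ converges weakly to an invariant measure $\nu$. The clopen set $\{\omega_0\cdots\omega_{\ell-1}\notin W_\ell\}$ has $\nu_k$-measure at most $\ell/\ell_k$. Thus Lemma 3.1 applies to $\nu$.

The operator $(\mathcal TY)(\omega)=T_{\omega_{-1}}Y(\sigma^{-1}\omega)$ fixes $0$ and is nonexpansive on both $C(\Omega;H)$ and $L^2(\nu;H)$. For $0<t<1$, let $Y_t\in C(\Omega;H)$ solve
$$Y_t=tu+(1-t)\mathcal TY_t.$$
Then $\|Y_t\|_\infty\le\|u\|$. By Proposition 2.1(ii), $Y_t$ converges in $L^2(\nu;H)$ to the fixed point $Y$ of $\mathcal T$ nearest to the constant function $u$. This $Y$ is a stationary orbit, so $\mathbb EY\in F$. Hence
$$\|u\|^2\ge\mathbb E\|Y-u\|^2\ge\mathbb E\|Y\|^2+\|u\|^2,$$
and $Y=0$.

Now fix $t$ and $k$. Let $(z_j)$ be the chosen orbit along $v^k$, and put
$$\xi_j=Y_t(\sigma^j\omega^k),\qquad d_j=\|\xi_j-z_j\|^2,\qquad \Gamma=R+\|u\|.$$
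We have $\xi_j=tu+(1-t)T_{v^k_j}\xi_{j-1}$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives
$$d_j\le(1-t)^2d_{j-1}+2t\langle u-z_j,\xi_j-z_j\rangle.$$
Since $d_{j-1}\le\Gamma^2$, rearranging yields
$$2t\langle u-\xi_j,z_j-\xi_j\rangle\le(1-2t)(d_{j-1}-d_j)+t^2\Gamma^2.$$
The inner product on the left is at least $\langle u,z_j\rangle-\Gamma\|\xi_j\|$. Therefore
$$\frac1{\ell_k}\sum_{j=1}^{\ell_k}\langle u,z_j\rangle\le\Gamma\int\|Y_t\|\,d\nu_k+\frac{\Gamma^2}{2t\ell_k}+\frac{t\Gamma^2}2.$$
The left side is at least $\varepsilon-2R\|u\|/\ell_k$. Letting $k\to\infty$ and then $t\downarrow0$ gives $\varepsilon\le0$, a contradiction. ∎

**Proof of Theorem 3.1.** For (b)⇒(c), take $A_1=0$, $\lambda_n=0$, $A_2x=x-u$ and $\mu=1$. Steps 1 and 2 below prove (a)⇒(b), and Steps 3 and 4 prove (c)⇒(a).

**Step 1.** *A one-step estimate.* Put $p=p_\gamma$, $u=-(\gamma A_1+\mu A_2)p$ and $a_n=\|x_n-p\|^2$. Proposition 2.1(i) gives
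$$\|x_{n+1}-p\|\le(1-\tau\alpha_n)\|x_n-p\|+\lambda_n\|A_1p\|+\mu\alpha_n\|A_2p\|.$$
Since $\lambda_n=O(\alpha_n)$, there is an $R$ with $\|x_n-p\|\le R$ for all $n$. Use these $p,u,R$ in (3.1). Below, $C$ denotes constants independent of $n$ and $\ell$.

Monotonicity of $A_1$ and Proposition 2.1(i) imply
$$\|y_n-p\|^2\le a_n-2\lambda_n\langle A_1p,x_n-p\rangle+\lambda_n^2\|A_1x_n\|^2,$$
$$a_{n+1}\le(1-\tau\alpha_n)\|y_n-p\|^2-2\mu\alpha_n\langle A_2p,x_{n+1}-p\rangle.$$
Consequently,
$$a_{n+1}\le(1-\tau\alpha_n)a_n+2\alpha_nb_n+C(\alpha_n^2+|\lambda_n-\gamma\alpha_n|),\tag{3.2}$$
where the sequence $b_n=-\gamma\langle A_1p,x_n-p\rangle-\mu\langle A_2p,x_{n+1}-p\rangle$ is bounded.

**Step 2.** *A block estimate.* Suppose that $w_n\cdots w_{n+\ell-1}\in W_\ell$. With all sums taken over $n\le j<n+\ell$, put
$$s=\sum\alpha_j,\qquad r=\sum\big(\ell|\alpha_{j+1}-\alpha_j|+|\lambda_j-\gamma\alpha_j|\big).$$
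Products of the factors $1-\tau\alpha_j$ within the block lie in $[1-s,1]$, and the full product is at most $1-\tau s+s^2$. Also, $\sum|\alpha_j-s/\ell|\le r$. Iterating (3.2) therefore gives
$$a_{n+\ell}\le(1-\tau s)a_n+\frac{2s}\ell\sum b_j+C(s^2+r).$$

Shifting an index shows that $\sum b_j\le\sum\langle u,x_j-p\rangle+C$. Moreover, $\|x_{j+1}-T_{w_j}x_j\|\le C\alpha_j$. Throughout the block, $x_j$ is thus within $Cs$ of the unperturbed orbit that starts at $x_n$. Hence
$$a_{n+\ell}\le(1-\tau s)a_n+s\,(2\varepsilon_\ell+C/\ell+Cs)+Cr.\tag{3.3}$$

Fix $\ell$, and let $n$ run through a residue class modulo $\ell$. Then $s\to0$ and the sum of the numbers $s$ diverges. By (C2) and (C3), $r$ is the sum of an $o(s)$ term and a summable term. Lemma 2.1 gives
$$\limsup_{n\to\infty} a_n\le(2\varepsilon_\ell+C/\ell)/\tau.$$
Letting $\ell\to\infty$ and using Lemma 3.2 proves (b).

**Step 3.** *If (a) fails, a single orthogonal family detects this at every length.* There are $\varepsilon>0$, a letter $i$, words $v^k\in W_{\ell_k}$ with $\ell_k\to\infty$, orthogonal families $U^k$, and unit vectors $h_k$ such that
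$$\|M_{v^k}(U^k)^*u_k\|\ge\varepsilon,\qquad u_k=(I-U_i^k)^*h_k.$$
Cut $v^k$ into blocks of a fixed length $\ell$ and a shorter remainder. Taking adjoints in (2.3) gives
$$\liminf_{k\to\infty}\max_{v\in W_\ell}\|M_v(U^k)^*u_k\|\ge\varepsilon.$$

Regard $U^k$ as a representation of the free group on $\Sigma$. Along a subsequence, the positive definite functions $g\mapsto\langle U^k(g)h_k,h_k\rangle$ converge pointwise. By the Gelfand–Naimark–Segal construction, the limit is $g\mapsto\langle U(g)h,h\rangle$, where $U$ is an orthogonal representation on a separable space and $\|h\|=1$.

Put $u=(I-U_i)^*h$. Then $\|u\|\le2$, and $u$ is orthogonal to the common fixed vectors. Each $\|M_v(U)^*u\|^2$ is a fixed finite linear combination of values of the limit function. Therefore $\max_{v\in W_\ell}\|M_v(U)^*u\|\ge\varepsilon$ for every $\ell$. Thus, for each $\ell$, some $v\in W_\ell$ has an orbit of unit vectors $z_j=U_{v_j}z_{j-1}$ with
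$$\frac1\ell\sum_{j=1}^{\ell}\langle u,z_j\rangle\ge\varepsilon-\frac4\ell.\tag{3.4}$$

**Step 4.** *Choice of the steps.* Partition the nonnegative integers into consecutive finite intervals $I_1,I_2,\dots$, so that $I_\ell$ contains an occurrence of the word chosen for $\ell$. Let this occurrence start at $n_\ell$. Set $\alpha_n=1/\ell$ on $I_\ell$. These steps are nonincreasing and satisfy (C1).

For the iteration in (c), the numbers $c_j=\langle x_{n_\ell+j},z_j\rangle$ satisfy
$$c_j-c_{j-1}=\ell^{-1}(\langle u,z_j\rangle-c_{j-1}),\qquad 1\le j\le\ell.$$
Summing over $j$ shows that the left side of (3.4) is at most $3\sup_{n\ge n_\ell}\|x_n\|$. Hence $x_n\not\to0$, and (c) fails. ∎

**Remark 3.1.** *Fold-freeness cannot be omitted.* On $\mathbb R^N$, take $T_ix=\|x\|e_i$, so that $F=\{0\}$. Take $A_1=0$, $A_2x=x-\sum_ie_i$ and $\mu=1$. For every order, even an adaptively chosen one,
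$$\|x_{n+1}\|\ge\langle x_{n+1},e_{w_n}\rangle=\alpha_n+(1-\alpha_n)\|x_n\|.$$
Under (C1), it follows that $\liminf\|x_n\|\ge1$.

**Remark 3.2.** *Balanced orders are not universal.* Suppose that the number of ones among the first $n$ letters is always within $C$ of $\chi n$, for some $\chi\in[0,1]$. This covers all eventually periodic orders, as well as the Sturmian and Thue–Morse words.

Put $s=1/(2C+1)$. Let $U_1$ rotate the plane by $s(1-\chi)$, and let every other $U_i$ rotate it by $-s\chi$. Along any block $v$, all partial products rotate by less than one radian. Hence $\eta(v)\ge2\sin(s/4)\cos1>0$.

An independent uniformly random order is almost surely not universal either. It contains every word $1^\ell$ infinitely often, and $\eta(1^\ell)=2$, as the choice $U_1=I$, $U_2=-I$ shows.

Nevertheless, universal orders exist, and they can be close to the cyclic one.

**Theorem 3.2.** For each $N\ge2$, there is $\kappa=\kappa(N)\in(0,1)$ with the following property. For every integer $P\ge1$, there is an order $w$ such that:

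- (a) $w$ is a concatenation of copies of $(12\cdots N)^P$, with at most one extra letter between consecutive copies;
- (b) every block of $w$ occurs infinitely often;
- (c) $\eta_\ell(w)=O(\ell^{-\kappa})$.

In particular, $w$ is universal.

We first construct finite words of small defect. The alternation of graph powering and degree reduction comes from Reingold [13] and Rozenman and Vadhan [14]; see [15] for an operator version of the latter. The estimate uses a discrete form of the forward–backward martingale decomposition of Lyons and Zheng [16].

**Lemma 3.3.** On an alphabet of $n$ letters, there are words $c_m$, $m\ge1$, with
$$|c_m|=\Lambda^m,\qquad\eta(c_m)\le2\sqrt n\,2^{-m/2},\qquad\text{where }\Lambda=10(16n)^{10}.$$

**Proof.** Put $d=16n$ and $k=10$. Fix a graph $\mathcal X$ from Proposition 2.2, of degree $d$ and with $d^k$ vertices on each side.

**Step 1.** *Construction.* We define directed multigraphs $G_m$ in which all in-degrees and out-degrees equal $d$. Each edge $e$, from $e^-$ to $e^+$, carries a word $[e]$ of length $k^m$. The graph $G_0$ has one vertex and $d$ loops, and each letter labels $16$ of them.

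The vertices of $G_{m+1}$ are the walks $\pi=(e_1,\dots,e_k)$ in $G_m$. Write $[\pi]=[e_1]\cdots[e_k]$. At each vertex of $G_m$, exactly $d^k$ such walks end and $d^k$ begin. Join the former to the latter by a directed copy of $\mathcal X$. Label every edge leaving $\pi$ by $[\pi]$.

For $m\ge1$, let $c_m$ be the concatenation, in any order, of the words $[\pi]$ over the $d^{km}$ vertices of $G_m$. Its length is $(kd^k)^m=\Lambda^m$.

**Step 2.** *Passing down one level.* Fix an orthogonal family $U$. For a vector-valued function $f$ on the vertices of $G_m$, define the edge averages
$$\mathcal E_m(f)=\mathbb E_e\|f(e^+)-U_{[e]}f(e^-)\|^2,\qquad\mathcal M_m(f)=\mathbb E_eM_{[e]}f(e^-).$$
The operator $M_{[e]}$ depends only on $e^-$. For $m=0$, it equals $I$.

Now let $f$ be a function on the vertices of $G_{m+1}$. Choose $\pi=(e_1,\dots,e_k)$ uniformly, and let $X_0,\dots,X_k$ be its vertices. Each $X_t$ is uniformly distributed. Put
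$$Q_t=U_{[e_1]\cdots[e_t]},\qquad Z_t=Q_tf(\pi),\qquad g(x)=\frac1k\sum_{t=0}^{k-1}\mathbb E[Z_t\mid X_t=x].$$
By (2.3),
$$\mathcal M_{m+1}(f)=\frac1k\sum_{t=0}^{k-1}\mathbb EM_{[e_{t+1}]}Z_t=\mathcal M_m(g).\tag{3.5}$$

**Step 3.** *$\mathcal E_m(g)\le\frac12\mathcal E_{m+1}(f)$.* Write $\mathcal E=\mathcal E_m(g)$ and $\delta(e)=g(e^+)-U_{[e]}g(e^-)$. Set
$$\delta^-(x)=\mathbb E[U_{[e]}^{-1}\delta(e)\mid e^-=x],\qquad\delta^+(x)=\mathbb E[\delta(e)\mid e^+=x].$$
Then $\mathcal E=\mathbb E_x\langle\delta^+(x)-\delta^-(x),g(x)\rangle$, and so
$$k\mathcal E=\sum_{t=0}^{k-1}\mathbb E\langle\delta^+(X_t)-\delta^-(X_t),Z_t\rangle.$$
Introduce
$$S=\sum_{t=1}^kQ_{t-1}^{-1}\big(U_{[e_t]}^{-1}\delta(e_t)-\delta^-(X_{t-1})\big),\qquad S'=\sum_{t=1}^kQ_kQ_t^{-1}\big(\delta(e_t)-\delta^+(X_t)\big).$$
The terms containing $\delta(e_t)$ cancel in $\langle S,Z_0\rangle-\langle S',Z_k\rangle$. Therefore
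$$k\mathcal E=\mathbb E\langle S,Z_0\rangle-\mathbb E\langle S',Z_k\rangle+\mathbb E\langle\delta^+(X_0),Z_0\rangle-\mathbb E\langle\delta^+(X_k),Z_k\rangle.\tag{3.6}$$

The summands of $S$ are martingale differences when the walk is revealed forward from $X_0$. Those of $S'$ are martingale differences when it is revealed backward from $X_k$, because $Q_kQ_t^{-1}$ depends only on $e_{t+1},\dots,e_k$. Thus
$$\mathbb E[S\mid X_0]=0,\quad\mathbb E[S'\mid X_k]=0,\quad\mathbb E\|S\|^2\le k\mathcal E,\quad\mathbb E\|S'\|^2\le k\mathcal E.$$
Also, $\mathbb E_x\|\delta^+(x)\|^2\le\mathcal E$.

Let $\bar z_t(x)=\mathbb E[Z_t\mid X_t=x]$, and put
$$s_0^2=\mathbb E\|Z_0-\bar z_0(X_0)\|^2,\quad s_1^2=\mathbb E\|Z_k-\bar z_k(X_k)\|^2,\quad s_2^2=\mathbb E_x\|\bar z_0(x)-\bar z_k(x)\|^2.$$
By (3.6) and the Cauchy–Schwarz inequality,
$$k\mathcal E\le\sqrt{\mathcal E}\,\big(\sqrt k\,s_0+\sqrt k\,s_1+s_2\big).$$
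At each vertex of $G_m$, apply (2.1) to $Z_k$ on the incoming walks and $Z_0$ on the outgoing walks. Averaging over the vertices gives
$$\mathcal E_{m+1}(f)\ge\tfrac12(s_0^2+s_1^2)+s_2^2.$$
A second use of Cauchy–Schwarz yields $k^2\mathcal E\le(4k+1)\mathcal E_{m+1}(f)$. Since $41/100<1/2$, the claim follows.

**Step 4.** *Conclusion.* Let $y$ be a unit vector. For a vertex $\pi$ of $G_m$, put $f(\pi)=U_vy$, where $v$ is the part of $c_m$ preceding the block assigned to $\pi$. Then $\mathcal M_m(f)=M_{c_m}y$ and $\mathcal E_m(f)\le4$.

Apply Steps 2 and 3 a total of $m$ times. By (3.5), the resulting function on $G_0$ has the value $g=M_{c_m}y$, and
$$\frac1n\sum_i\|g-U_ig\|^2\le4\cdot2^{-m}.$$
This proves the lemma. ∎

We now combine these words by inserting spacers between copies of a block, as in Chacon's construction [17]. A related recursion was used for traversal sequences by Hoory and Wigderson [18].

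**Proof of Theorem 3.2.**

**Step 1.** *Definition of $w$.* Use Lemma 3.3 on the alphabet $\{0,1,\dots,N\}$. By (2.3), the word $c_m0$ has defect at most $C_N2^{-m/2}$, where $C_N=2\sqrt{N+1}+2$.

Let $v^{(0)}=(12\cdots N)^P$. Given $v^{(r)}$, of length $\ell_r$, take the least $m\ge1$ with $C_N2^{-m/2}\le\ell_r^{-2}$. Obtain $v^{(r+1)}$ from $c=c_m0$ by the substitution
$$0\mapsto v^{(r)},\qquad i\mapsto v^{(r)}i\quad(1\le i\le N).$$
Since $\ell_r\ge2$, there is $K=K(N)>1$ such that $2\ell_r\le\ell_{r+1}\le\ell_r^K$.

The word $v^{(r+1)}$ begins and ends with $v^{(r)}$. Hence these words are the prefixes of an infinite word $w$. For every $r$, the word $w$ consists of copies of $v^{(r)}$ separated by at most one letter. This proves (a) and (b).

**Step 2.** *$\eta(v^{(r+1)})\le5/\ell_r$.* Given $U$, define $\tilde U_0=U_{v^{(r)}}$ and $\tilde U_i=U_i\tilde U_0$. For a unit vector $y$, put $z=M_c(\tilde U)y$. Then
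$$\|U_iz-z\|\le\|z-\tilde U_0z\|+\|\tilde U_iz-z\|\le2\ell_r^{-2}.$$
It follows that $\|M_{v^{(r)}}z-z\|\le1/\ell_r$, and hence $\|(I-U_i)M_{v^{(r)}}z\|\le3/\ell_r$.

The vector $\ell_{r+1}M_{v^{(r+1)}}y$ equals $|c|\ell_rM_{v^{(r)}}z$ plus at most $|c|$ unit vectors, one for each spacer. Since $|c|\ell_r\le\ell_{r+1}$, the claim follows.

**Step 3.** *Arbitrary blocks.* Suppose that $\ell_{r+1}^2\le\ell<\ell_{r+2}^2$. A block of length $\ell$ consists of complete copies of $v^{(r+1)}$ and at most $2\ell_{r+1}+\ell/\ell_{r+1}\le3\ell/\ell_{r+1}$ other letters. By (2.3),
$$\eta_\ell(w)\le\frac5{\ell_r}+\frac6{\ell_{r+1}}\le\frac8{\ell_r}\le8\ell^{-1/(2K^2)}.$$
Thus (c) holds with $\kappa=1/(2K^2)$. ∎

**Remark 3.3.** The defect cannot decay faster than polynomially: every word $v$ of length $\ell$ satisfies $\eta(v)\ge(2\ell)^{-1/2}$. To see this, choose a letter $i$ that occurs at most $\ell/2$ times. On an orthonormal family $\{e_j,e_j'\}$, prescribe $U_{v_j}e_{j-1}=e_j$, and also $U_ie_{j-1}=e_j'$ whenever $v_j\ne i$. Extend these prescriptions to permutations. Then $(I-U_i)M_ve_0$ has at least $\ell/2$ coordinates equal to $-1/\ell$. Our exponent $\kappa$ is very small, and we do not determine the best one.

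**Theorem 3.3.** Let $w$ be an order from Theorem 3.2, let $\gamma\ge0$ and $0<\zeta<1$, and take
$$\alpha_n=(n+1)^{-\zeta},\qquad\lambda_n=\min\{\gamma\alpha_n,2\alpha\}.$$
Put $p=p_\gamma$. Assume that there are bounded linear operators $D_i$, vectors $h_i$ and a constant $K_0$ such that
$$\|T_ix-p-D_i(x-p)\|\le K_0\|x-p\|^2\quad(x\in H),\qquad-(\gamma A_1+\mu A_2)p=\sum_i(I-D_i^*)h_i.$$
Then $\|x_n-p\|=O(n^{-\zeta\kappa/24})$. Both assumptions hold automatically when the $T_i$ are affine and $\dim H<\infty$.

**Proof.** Translate so that $p=0$, and use $u$ and $R$ from Step 1 of the proof of Theorem 3.1. Nonexpansivity implies $\|D_i\|\le1$.

**Step 1.** *$\varepsilon_\ell=O(\ell^{-\kappa/6})$.* For an orbit in (3.1), put $\Delta_j=\|z_{j-1}\|^2-\|z_j\|^2$. By (2.2),
$$\|z_j-D_{v_j}z_{j-1}\|\le\sqrt{\Delta_j/t}+K_0R^2t.$$
Take $t=\ell^{-1/3}$. Since $\sum_j\Delta_j\le R^2$, the sum of these errors is at most $C\ell^{2/3}$.

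Cut the orbit into blocks of length $m=\lfloor\ell^{1/6}\rfloor$ and a shorter remainder. On each block, replace the orbit by the linear orbit with the same initial point. This changes the overall average by at most $Cm\ell^{-1/3}$. For a block with word $v'$ and initial point $z$, Lemma 2.3 gives
$$\langle u,M_{v'}(D)z\rangle=\sum_i\langle h_i,(I-D_i)M_{v'}(D)z\rangle\le C\eta_m(w).$$
Hence $\varepsilon_\ell\le C(\eta_m(w)+m\ell^{-1/3}+m/\ell)\le C\ell^{-\kappa/6}$.

**Step 2.** *The rate.* For large $n$, take $\ell=\lceil n^{\zeta/2}\rceil$. Apply (3.3) to a maximal chain of consecutive blocks of length $\ell$ in $[n/2,n]$ that ends at $n$. On each block, $s\asymp n^{-\zeta/2}$ and $r\le Cs\ell/n$. Thus
$$a_{j+\ell}\le(1-\tau s)a_j+Cs\,n^{-\zeta\kappa/12}.$$
The numbers $s$ add up to at least $cn^{1-\zeta}$ for some $c>0$. Therefore $a_n\le R^2e^{-\tau cn^{1-\zeta}}+Cn^{-\zeta\kappa/12}$, which gives the rate.

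In the affine case, we may take $K_0=0$, and $u$ is orthogonal to $\bigcap_i\ker(I-D_i)$. In finite dimension, this means that $u\in\sum_i\mathrm{ran}(I-D_i^*)$. ∎

We now return to Problem I.

**Remark 3.4.** Suppose that (C1) holds, $\lambda_n\le\alpha_n$, $\|x_n-y_n\|=o(\lambda_n)$ and $x_n\to x^*$, as in [5]. Then
$$x_{n+1}-x_n=-\alpha_n(\mu A_2x^*+o(1)).$$
Since $\sum\alpha_n=\infty$, this forces $A_2x^*=0$. To reach a general solution of Problem I, we let $\lambda_n/\alpha_n$ tend to infinity.

**Corollary 3.1.** Let $w$ be universal, let $(T_i)$ be fold-free, and assume (C1), (C2) and $\mathrm{VI}(F,A_1)\neq\emptyset$. There is a nondecreasing sequence $\gamma_n\to\infty$, depending on the data, such that Algorithm 3.1 with $\lambda_n=\min\{\gamma_n\alpha_n,2\alpha\}$ converges strongly to the solution $x^*$ of Problem I from every initial point.

**Proof.** Test the variational inequality for $p_\gamma$ at $x^*$. Since $\langle A_1p_\gamma,x^*-p_\gamma\rangle\le0$, we obtain
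$$\beta\|p_\gamma-x^*\|^2\le\langle A_2x^*,x^*-p_\gamma\rangle.\tag{3.7}$$
Thus $(p_\gamma)$ is bounded. For each $q\in F$, monotonicity gives $\langle A_1q,q-p_\gamma\rangle\ge-O(1/\gamma)$. By Minty's lemma, all weak cluster points of $p_\gamma$ as $\gamma\to\infty$ lie in $\mathrm{VI}(F,A_1)$. Now (3.7) shows that $p_\gamma\to x^*$.

For an integer $k\ge1$, let $x_n^{(k)}$ be the iteration that starts at $0$ and uses $\lambda_n=\min\{k\alpha_n,2\alpha\}$. By Theorem 3.1, we can choose $n_1<n_2<\cdots$ so that
$$\|x_n^{(k)}-p_k\|\le1/k\quad(n\ge n_k),\qquad\prod_{n_k\le n<n_{k+1}}(1-\tau\alpha_n)\le\tfrac12.$$
Put $\gamma_n=k$ on $[n_k,n_{k+1})$, and $\gamma_n=1$ for $n<n_1$.

Each step of the algorithm is $(1-\tau\alpha_n)$-Lipschitz. Hence $d_k=\|x_{n_k}-x_{n_k}^{(k)}\|$ satisfies
$$d_{k+1}\le d_k/2+2/k+\|p_k-p_{k+1}\|,$$
so $d_k\to0$. Finally, $\|x_n-p_k\|\le d_k+1/k$ on $[n_k,n_{k+1})$. ∎

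## 4 Applications to constrained pseudoinverse

Let $K\subset H$ be closed and convex. For $1\le i<N$, let $B_i:H\to H_i$ be nonzero bounded linear operators into Hilbert spaces, and let $b_i\in H_i$. Assume that the constrained system is consistent:
$$S_b=\{x\in K:B_ix=b_i,\ 1\le i<N\}\ne\emptyset.$$
Let $\theta:H\to\mathbb R$ have a $\beta$-strongly monotone and $L$-Lipschitz gradient. The minimizer of $\theta$ over $S_b$ is the value $B^\dagger_{K,\theta}(b)$ of the $K$-constrained generalized pseudoinverse of $B=(B_i)$; see [1, 5]. Define
$$T_ix=x-t_iB_i^*(B_ix-b_i),\quad0<t_i\le2\|B_i\|^{-2}\quad(i<N),\qquad T_N=P_K.$$
The applications in [2, 5] exclude the upper endpoint of the corresponding parameter range, where the mappings need not be attracting. A universal order allows it.

**Corollary 4.1.** Let $w$ be universal, let $\mu\in(0,2\beta/L^2)$, and assume (C1) and (C2). For every $x_0$, the iteration
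$$x_{n+1}=T_{w_n}x_n-\mu\alpha_n\theta'(T_{w_n}x_n)$$
converges strongly to $B^\dagger_{K,\theta}(b)$.

**Proof.** For $i<N$, the mapping $T_i$ is affine and nonexpansive. By consistency, its fixed point set is $\{x:B_ix=b_i\}$. The projection $P_K$ is attracting. Thus $F=S_b$, and the family is fold-free by Lemma 2.2. Apply Theorem 3.1 with $A_1=0$ and $A_2=\theta'$. ∎

**Example 4.1.** The cyclic order can fail at the endpoint. Consider the reflections
$$T_1(a,b)=(-a,b),\qquad T_2(a,b)=(a,-b),\qquad T_3(a,b)=(-b,-a)$$
associated with the equations $a=0$, $b=0$ and $a+b=0$. Under the cyclic order, $z_0=(1,1)$ has the periodic orbit $(1,1),(-1,1),(-1,-1)$.

Take $x_0=u=(-1,1)$, $\theta(x)=\frac12\|x-u\|^2$, $\mu=1$ and $\alpha_n=1/(n+2)$. Then
$$\langle x_n,z_n\rangle=\frac1{n+1}\sum_{j=0}^n\langle u,z_j\rangle\to\frac23.$$
Hence $x_n$ does not converge to the unique solution $0$.

Steinerberger [19] solved linear systems by averaging random reflections and asked about deterministic orders. Shao [20] analyzed cyclic reflections under a condition related to the parity of the number of redundant equations. Our order gives a residual bound that requires no such condition and does not depend on the system, although its exponent is much smaller than those in their error bounds.

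**Corollary 4.2.** Let $\Pi_1,\dots,\Pi_N$ be closed affine subspaces of $H$ with nonempty intersection $S$. Let $w$ be an order from Theorem 3.2, and put $z_{n+1}=(2P_{\Pi_{w_n}}-I)z_n$. Then
$$\max_i\operatorname{dist}\Big(\frac1\ell\sum_{n=0}^{\ell-1}z_n,\ \Pi_i\Big)\le C\ell^{-\kappa}\operatorname{dist}(z_0,S),$$
where $C$ depends only on $w$.

**Proof.** Translate so that $P_Sz_0=0$. The operators $U_i=2P_{\Pi_i}-I$ are then orthogonal, and $\|(I-U_i)x\|=2\operatorname{dist}(x,\Pi_i)$. Apply Theorem 3.2(b) and (c). ∎
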